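# Ockham Efficiency Theorem for Stochastic Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ockham efficiency theorems justify a preference for simple theories by showing that it minimizes retractions on the way to the truth. Kelly and Mayo-Wilson extended the argument to scientists who randomize and found that randomizing gains nothing. They left open its extension to statistical data, to mixed strategies for Nature, and to arbitrary background assumptions. We treat the three problems together by allowing the possible worlds to be an arbitrary set of stochastic processes, and we define simplicity in that generality. If the true theory among finitely many can be found in the limit at all, then one method comes within $\varepsilon$ of the minimax value for every normalized loss that is monotone in the sequence of conjectures, and does so after every finite sample. The methods with that property are exactly those that obey a generalized Ockham's razor. The verdict on randomization is reversed: in standard statistical problems, every such method must randomize. We also compute the simplicity structure for independent samples and for stationary time series.

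## 1 Introduction

A scientist who prefers simple theories has no guarantee that the truth is simple. What, then, does the preference accomplish? According to the Ockham efficiency theorems (Kelly 2007), it keeps inquiry on the most direct route to the truth. Nature can lead any convergent method through a succession of increasingly complex theories. An Ockham method suffers only those reversals, whereas other methods risk additional ones.

Kelly and Mayo-Wilson (2010a) showed that the argument survives when the scientist may use a randomizing device. Their data, however, are not random, and their paper ends with three problems. The first is to extend the argument to statistical inference. The second is to determine what happens when Nature plays mixed strategies. The third is to define simplicity generally enough to accommodate any background knowledge, including knowledge about the order and timing of observations.

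Much has since been learned about independent, identically distributed (i.i.d.) samples. Kelly and Mayo-Wilson (2010b) force repeated reversals of causal conclusions. Genin and Kelly (2017), following Dembo and Peres (1994), characterize verifiability and solvability topologically, and Boeken et al. (2026) and Ramdas (2026) give more general criteria for testability. The closest earlier result is that of Genin (2018), who derives a statistical razor from the requirement that the chance of producing the truth never fall by much. All of those results assume i.i.d. sampling. For stationary time series, there are criteria for the existence of tests (Ryabko 2009) and bounds on the fluctuations of particular statistics (Ivanov 1996, Jones et al. 1998, Hochman 2009). They do not compare all convergent methods.

A general theorem faces three obstacles. First, Nature may be able to force a reversal only with some intermediate probability, so simplicity is no longer an order. Second, the method that best avoids one pattern of reversals might do badly on another. Third, Kelly and Mayo-Wilson require efficiency after *every* finite sample. But a finite sample typically refutes no statistical theory, so it seems that one could never efficiently abandon the simplest one.

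In this paper, we overcome the three obstacles without assuming independence, stationarity, or any topology on the worlds. Simplicity is defined by the chance that one theory's almost sure predictions come true when another theory is correct. A well-quasi-ordering argument shows that the losses do not conflict. The third obstacle is insuperable for deterministic methods, but stochastic methods can pass it.

The comparison of conjecture sequences by inclusion is taken from the non-statistical theory of Genin and Kelly (2019). The device of acting with small probability at each opportunity is familiar from stochastic games (Blackwell and Ferguson 1968, Solan and Vieille 2003).

## 2 Stochastic Questions

Let $A$ be a countable set of outcomes. A *data stream* is a sequence $X=(X_0,X_1,\dots)$ of outcomes. At stage $n$ the scientist has seen its first $n$ entries, $X|n$. A *world* is a probability measure on data streams. A *question* consists of a nonempty set $W$ of worlds and a partition $\mathscr T$ of $W$ into finitely many *theories*.[1] Let $T_P$ be the theory containing world $P$.

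Nothing is assumed about $W$. Point masses give deterministic worlds under arbitrary background assumptions, and product measures give random sampling. In general, a world is a mixed strategy for presenting data. For a finite sequence $e$, let $W_e$ be the set of worlds that give $e$ positive chance. We consider only $e$ for which $W_e$ is nonempty.

A *method* is a family of random variables $M_e$, independent of the data, with values in $\mathscr T\cup\{?\}$. The answer "?" is suspension of judgment. Write $M_n$ for $M_{X|n}$, set $M_{-1}={?}$, and let $P$ also denote the joint law of the data and the method. Method $M$ *converges* if $P(M_n=T_P)\to1$ in each world $P$.

The question is *solvable* if some deterministic method $B$ satisfies $B_n=T_P$ for all large $n$, almost surely in each world $P$. We assume solvability throughout and fix such a $B$.[2]

## 3 Simplicity and Methodology

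A *word* is a finite sequence of theories. Write $u\sqsubseteq u'$, and call $u$ a *subword* of $u'$, if $u$ results from deleting letters of $u'$. Let $\langle u\rangle$ result from merging adjacent repetitions in $u$. Note that $u\sqsubseteq u'$ implies $\langle u\rangle\sqsubseteq\langle u'\rangle$.

A statistical theory may forbid no finite sample, but it predicts with probability one that certain things will eventually be seen. For example, the theory that a coin is fair predicts that the sample frequency will again come within $.01$ of one half. A *trial* $\pi$ assigns to each theory $T$ and stage $m$ a stopping time $\pi(T,m)$ of the data, possibly infinite, such that:

1. $\pi(T,m)>m$, and $\pi(T,m)$ is nondecreasing in $m$;
2. $\pi(T,m)$ is almost surely finite in each world in $T$.

Think of $\pi(T,m)$ as the stage at which the prediction issued by $T$ at $m$ comes true. Word $T_1\cdots T_k$ *passes* $\pi$ from stage $m_0$ if the stages $m_i=\pi(T_i,m_{i-1})$, for $1\le i\le k$, are all finite.

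Two facts will be used freely. The pointwise maximum of finitely many trials is a trial. And by induction on length, if a word passes $\pi$ from $m$, then each of its subwords passes each trial $\pi'\le\pi$ from each stage $m'\le m$.

For each $e$, fix a finite collection of nonempty subsets of $W_e$, called *cells*, over which worst cases will be taken. The cells include the nonempty sets $T\cap W_e$. One may add others, such as complexity classes.

Let $e$ have length $n$, and let $C$ be a cell. A finitely supported distribution $\nu$ on words is *forcible in $C$ at $e$* if the following holds. For each trial $\pi$ and each $\eta>0$, there is a world $P\in C$ and a coupling of $u\sim\nu$ with $X\sim P(\cdot\mid e)$ under which $u$ passes $\pi$ from $n$ with chance at least $1-\eta$. A *mixed skeptical path* to $C$ at $e$ is a finite mixture of such distributions.

Mixed skeptical paths are our concept of simplicity. Theory $T$ is at least as simple as $S$ to the degree that $T$ can occur on a path to $S$. That is the degree to which $S$ can make even the most demanding predictions of $T$ come true. The definition mentions neither methods nor losses.

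Now let $\sigma$ be a sequence of answers for stages $0,\dots,n-1$ that $M$ produces along $e$ with positive chance. At the *situation* $(e,\sigma)$, the scientist has seen $e$ but has not yet responded. The *outset* is the situation with $n=0$. Let $H$ be the answer at stage $n-1$, read as the empty word if it is "?". The *record* $R_j$ results from $(M_{n-1},\dots,M_j)$ by first merging adjacent repetitions and then deleting each "?". Thus, $T,?,T$ has record $TT$.

Say that $M$ is *$\varepsilon$-Ockham* at $(e,\sigma)$ if the following holds. For each cell $C$, world $P\in C$, stage $j\ge n$, and $\varepsilon'>\varepsilon$, the record $R_j$, distributed according to $P$ given $(e,\sigma)$, can be coupled with a word $u$ drawn from a mixed skeptical path to $C$ at $e$ so that
$$R_j\sqsubseteq\langle Hu\rangle$$
with chance at least $1-\varepsilon'$. In short, the method's conjectures proceed from the simple to the complex. A property holds *always* if it holds at every situation.

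To recover the familiar razor, consider the model of Kelly and Mayo-Wilson with finitely many theories, each correct of one effect set, and take the theories as cells. The theory of effect set $S$ predicts that the effects seen so far will at some later stage be exactly $S$. So a word on a path to that theory at $e$ must list nested effect sets between those seen in $e$ and $S$. Their forcing argument shows that each such word is forcible. Hence, an always $0$-Ockham method adopts a theory only when its effect set is the least one still possible. It cannot drop that theory unrefuted, since the record would then contain $TT$ if $T$ were true. Conversely, those two restrictions produce only records of the required form. So a logically consistent method is always $0$-Ockham just in case it is always Ockham and stalwart in their sense.

## 4 Stochastic Inquiry

A *loss* is a function $\ell$ from words to $[0,\infty)$ such that $u\sqsubseteq u'$ implies $\ell(u)\le\ell(u')$. It is *normalized* if its values lie in $[0,1]$. Normalized losses can penalize making five retractions, ever endorsing a given theory, or reversing a causal arrow twice. For convergent methods, the total number of retractions is the unnormalized loss $\rho(u)=\max(|u|-1,0)$.

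The *risk* of $M$ at $(e,\sigma)$ is
$$r(M,C,\ell)=\sup_{P\in C}\ \sup_j\ \mathrm E_P[\ell(R_j)\mid e,\sigma].$$
A *competitor* takes over at stage $n$, inherits the previous answer $H$, and converges given $e$ in each world in $W_e$. It may randomize. In particular, a convergent method conditioned on $\sigma$ is a competitor. The *value* $V(C,\ell)$ at $(e,\sigma)$ is the infimum of the risks of all competitors.

Say that convergent $M$ is *$\varepsilon$-efficient* at $(e,\sigma)$ if
$$r(M,C,\ell)\le V(C,\ell)+\varepsilon$$
for every cell $C$ and every normalized loss $\ell$. Thus, $M$ must match competitors tailored to a single situation, cell, and loss.

Say that $M$ is *$\varepsilon$-beaten* at $(e,\sigma)$ if, for each $\delta>0$, some competitor is better than $M$ by more than $\varepsilon$ for some cell and normalized loss, and is worse by more than $\delta$ for none.

## 5 Ockham Efficiency Theorems

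The first theorem identifies the unavoidable loss.

**Theorem 1 (value of inquiry)** *At each situation $(e,\sigma)$ with $e$ of length $n$, for each cell $C$ and loss $\ell$,*
$$V(C,\ell)=\inf_\pi\ \sup_{P\in C}\ \mathrm E_P\big[\sup\{\ell\langle Hu\rangle: u\text{ passes }\pi\text{ from }n\}\ \big|\ e\big].$$
*If $\ell$ is normalized, then $V(C,\ell)$ is also the supremum of $\mathrm E_{u\sim\nu}\,\ell\langle Hu\rangle$ over the mixed skeptical paths $\nu$ to $C$ at $e$.*

Our main result is the following.

**Theorem 2 (Ockham efficiency theorem for stochastic worlds)** *Consider any solvable question.*

*(a) For convergent $M$, $\varepsilon\ge0$, and any situation, the following are equivalent:*

1. *$M$ is $\varepsilon$-Ockham;*
2. *$M$ is $\varepsilon$-efficient;*
3. *$M$ is not $\varepsilon$-beaten.*

*(b) For each $\varepsilon>0$, some stochastic method $O$ converges almost surely and is always $\varepsilon$-efficient. Its worst-case expected number of retractions is also always within $\varepsilon$ of the value, in every cell.*

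*(c) Given any convergent $M$, method $O$ can be chosen so that, in every world, with chance at least $1-\varepsilon$, its entire record is a subword of the record of $M$ on the same data.*

*(d) If efficiency is required only at the outset, then $O$ can be deterministic.*

Part (b) implies that the scientist need not decide how to weigh one kind of reversal against another. Part (c) is a comparison in each world, rather than in the worst case. Whatever method one now uses, some Ockham method almost never makes a reversal that it avoids.

The lower bounds rest on the observation that every convergent method supplies a trial. For each theory predicts that the method will come to favor it.

**Lemma 1 (forcing changes of opinion)** *Let $M$ be a competitor at $(e,\sigma)$ and let $\delta>0$. There is a trial $\pi$ with the following property. On each stream extending $e$, if $u$ passes $\pi$ from $n$, then $\langle Hu\rangle\sqsubseteq R_j$ for some $j$, with chance at least $1-\delta$ over the randomization of $M$.*

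**Proof:** It suffices to define a trial for $m\ge n$ on streams extending $e$. For one can put $\pi(T,m)=m+1$ on other streams when $m\ge n$, and $\pi(T,m)=\pi(T,n)$ when $m<n$.

Let $\pi(T,m)$ be the least $j>m$ at which the chance that $M_j=T$, given $X|j$, is at least $1-\delta2^{-m-1}$. That stage is nondecreasing in $m$. If $T$ is true, the chance in question tends to 1 in probability, hence almost surely along a subsequence, so the stage is almost surely finite.

If $T_1\cdots T_k$ passes at stages $m_1<\dots<m_k$, then $M_{m_i}=T_i$ for all $i$, except with chance at most $\sum_m\delta2^{-m-1}=\delta$. ⊣

Conversely, each trial supplies a method: adopt a theory only when $B$ favors it and its prediction has come true. More demanding trials yield fewer reversals. The crucial step is that one trial is demanding enough for all normalized losses at once (lemma 4). To remain efficient in every situation, the method acts on each successful prediction with only a small probability.

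## 6 Independent Samples

Let the worlds be the i.i.d. laws of the distributions in a set $\Theta$, and identify worlds with those distributions. Give $\Theta$ the metric $\sup_a|p(a)-q(a)|$. For a cell $C$ at $e$, take closures in $W_e$ and define
$$F(\text{empty word})=\mathrm{cl}\,C,\qquad F(Tu)=\mathrm{cl}\,(T\cap F(u)).$$
Call $u$ *skeptical* for $C$ if $F(u)$ is nonempty.

**Theorem 3 (simplicity for independent samples)** *The mixed skeptical paths to $C$ at $e$ are exactly the finitely supported distributions on words skeptical for $C$.*

So the general concept reduces to a topological one of the kind studied by Genin and Kelly.

For example, let $\Theta$ contain the strictly positive distributions faithful to some acyclic causal network on a fixed, finite set of finite-valued variables. Let the theories be the Markov equivalence classes.[3] Write $T\preceq S$ if $T$ entails every conditional independence that $S$ entails. Conditional independence is preserved in the limit, and the faithful distributions are dense in each network's model (Meek 1995). Hence, $\mathrm{cl}\,S$ is the union of the theories $T\preceq S$. At the outset, with the theories as cells, the razor therefore requires that conjectures strictly ascend in $\preceq$ to the truth, with chance at least $1-\varepsilon$.

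**Theorem 4 (necessity of mixed strategies)** *Suppose that the distributions in $\Theta$ have a common support, that theory $S$ is closed, and that $T$ is another theory. Let $0<\varepsilon<1$.*

1. *No deterministic method is always $\varepsilon$-efficient.*
2. *If $M$ is always $\varepsilon$-efficient and first produces $T$ at stage $\tau$, then for all $p\in T$ and $q\in S$,*
$$\mathrm E_p\,\tau\ \ge\ \frac{1/\varepsilon-1}{\mathrm{KL}(p\,\|\,q)},$$
*where $\mathrm{KL}$ is Kullback–Leibler divergence.*

The hypotheses hold when one tests whether a coin with bias in $(0,1)$ is fair, and in causal discovery, where $S$ is the empty network. There, every convergent pure strategy is maximally inefficient in some situation, whereas mixed strategies can be nearly efficient in all situations. The price is delay: Wald's bound for controlling the same error only at the outset has $\log(1/\varepsilon)$ in place of $1/\varepsilon-1$.

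It matters here that, as in the definition of Kelly and Mayo-Wilson, a method is assessed before it responds to the latest datum. A method assessed after its coin has landed is in the position of a deterministic one.

## 7 Time Series

Now let $A$ be finite, let $\Theta$ be a set of distributions on $A$, and let the theories partition $\Theta$. Let $W$ be any set of stationary, ergodic processes with marginal distributions in $\Theta$ that contains all ergodic Markov chains of finite order with such marginals. A theory is true in a world if it contains the world's marginal. Let $W_x$ be the set of worlds with marginal $x$, and let $T_x$ be the theory containing $x$.

A *decomposition* of $x$ is a random sequence $Z_0=x,Z_1,\dots,Z_N$ of points in $\Theta$, with finitely many possible values, such that, in each coordinate,
$$\mathrm E[Z_{i+1}1_{N>i}\mid N\ge i,\ Z_0,\dots,Z_i]\le Z_i .$$
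It splits $x$ into components, possibly leaving a remainder, and then splits those in turn. Its *word* is $T_{Z_N}\cdots T_{Z_0}$.

**Theorem 5 (simplicity for time series)** *At the outset, for each $x\in\Theta$ and each normalized loss $\ell$,*
$$V(W_x,\ell)=\sup\ \mathrm E\,\ell\langle T_{Z_N}\cdots T_{Z_0}\rangle,$$
*where the supremum is over all decompositions of $x$.*

The reason is that an ergodic process can imitate a mixture for as long as Nature pleases, a fact also central to Ryabko (2009). The resulting razor says that earlier conjectures should posit no outcome more often, on average, than later conjectures do.

That has little to do with counting parameters. Let $W$ consist of the Markov chains, and ask whether the frequency $p$ of heads is $1/2$. For *every* $k\ge1$, the minimax chance of at least $k$ retractions at frequency $p$ is
$$2\min(p,1-p).$$
For if $p\ne1/2$, a change of theory requires a visit to $1/2$, and the defining inequality bounds the chance of a visit by that quantity. One step attains the bound. Thereafter, the decomposition can alternate $k$ times between $1/2$ and a nearby point with chance arbitrarily close to 1.

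The effect on causal discovery is more drastic. With $\Theta$ as in section 6, *at every fixed $x$, every convergent method can be forced through any prescribed finite sequence of equivalence classes, with chance arbitrarily close to 1.* For $x$ is an average of finitely many strictly positive product distributions, since their convex hull is dense in the simplex and so contains its interior. Each of those product distributions is a limit of every theory, so the decomposition can then visit any theories in any order at negligible cost. The usual ranking of causal networks by simplicity thus depends on limits to serial dependence, however strong the true causal connections are.

## 8 Conclusion and Future Directions

The Ockham efficiency argument needs no special assumptions about how the data are generated. Every solvable question with finitely many answers has a simplicity structure, the methods that respect it are exactly the efficient ones, and such methods exist for every positive tolerance. Randomization is useless at the outset, as in the deterministic theory. But it is indispensable if efficiency is to persist through a typical statistical inquiry.

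The results have limits. Necessity of the razor is derived from the whole family of monotone losses, rather than from the number of retractions alone. We have not treated retraction times, errors, or optimality for losses in chance. It also remains to compute the mixed skeptical paths for models between independence and unrestricted ergodicity, and so to learn how much dependence the ordinary razor can tolerate.

## 9 Proofs

Fix $e$ of length $n$. For a loss $g$, let
$$\Phi(\pi,C,g)=\sup_{P\in C}\mathrm E_P[\sup\{g(u):u\text{ passes }\pi\text{ from }n\}\mid e],\qquad v(C,g)=\inf_\pi\Phi(\pi,C,g).$$
Then $\Phi$ is nonincreasing in $\pi$ and nondecreasing in $g$. If $\ell$ is a loss, so is $\ell_H(u)=\ell\langle Hu\rangle$.

Define the *rounds* of trial $\pi$ from stage $s_0$ as follows. Let $s_{i+1}$ be the least $j>s_i$ at which $B_j$ is a theory $T$ with $\pi(T,s_i)\le j$. Call that theory the *winner* at $s_{i+1}$. Rounds depend only on the data, and the definitions yield:

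- **(R1)** In each world, almost surely, there are infinitely many rounds and all but finitely many winners are true.
- **(R2)** Each finite word of successive winners after $s_i$ passes $\pi$ from $s_i$.

**Proof of theorem 1:** Let $M$ be a competitor, and obtain $\pi$ from lemma 1. Conditioning on the stream and applying monotone convergence gives
$$r(M,C,\ell)\ge(1-\delta)\,\Phi(\pi,C,\ell_H).$$
Hence, $V(C,\ell)\ge v(C,\ell_H)$.

Conversely, given $\pi$, let $O_\pi$ run the rounds of $\pi$ from $n$, produce each winner, and otherwise repeat its previous answer. By (R1) it is a competitor. By (R2),
$$r(O_\pi,C,\ell)\le\Phi(\pi,C,\ell_H)\quad\text{for all }C,\ell.\tag{1}$$
So $V(C,\ell)=v(C,\ell_H)$. The second statement follows from lemma 3. ⊣

**Proof of theorem 2:** For (a), fix $C$, $P\in C$, and $j$. The record $R_j$ has finitely many possible values. By the finite form of Strassen's (1965) theorem, the least chance of $R_j\not\sqsubseteq\langle Hu\rangle$ over all couplings with $u\sim\nu$ is
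$$\max_\ell\ \big(\mathrm E\,\ell(R_j)-\mathrm E_\nu\,\ell_H\big),$$
where $\ell$ ranges over the normalized losses.

Those losses form a convex set that is compact under pointwise convergence. The mixed skeptical paths form a convex set. The expression in parentheses is affine in each argument and continuous in $\ell$. So the minimax theorem (Fan 1953) allows $\inf_\nu$ to be exchanged with $\max_\ell$. By theorem 1, the infimum over $\nu$ of the least chance of failure is therefore
$$\max_\ell\ \big(\mathrm E\,\ell(R_j)-V(C,\ell)\big).$$
Taking suprema over $C,P,j$ shows that statements 1 and 2 are equivalent.

Statement 2 clearly implies 3. By lemma 4 and (1), for each $\delta>0$ one competitor is within $\delta$ of the value for all cells and normalized losses. If 2 fails, such competitors show that 3 fails.

For (b), let $\eta=\min(\varepsilon/3,1)$. For each $e$, choose a trial $\pi_e$ such that, at $e$,
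$$\Phi(\pi_e,C,g)\le v(C,g)+\eta\tag{2}$$
for all cells, all normalized $g$, and the finitely many losses $g=\rho_H$. To do so, take the maximum of the trial from lemma 4 and finitely many others. Define
$$\pi^*(T,m)=\max_{i\le m}\ \pi_{X|i}(T,m).$$
Since $X|i$ is known by stage $m$, this is a stopping time. It exceeds $m$ and is nondecreasing in $m$. Since there are only countably many $e$, it is almost surely finite when $T$ is true. So $\pi^*$ is a trial. On streams extending $e$ it dominates $\pi_e$ from stage $n$ onward, so it satisfies (2) at every $e$.

Let $O$ begin with "?" and run the rounds of $\pi^*$ from stage 0. At the end of each round, $O$ tosses a fresh coin with chance $\eta$ of heads. On heads it produces the winner. At all other times it repeats its previous answer. By (R1), $O$ converges almost surely.

Consider situation $(e,\sigma)$, and let $s_i$ be the first round boundary at or after $n$. If there is none, $O$ never changes its answer again. The coin tossed at $s_i$, if any, is independent of $\sigma$ and of the data. By (R2), each finite word $u$ of later winners passes $\pi^*$ from $n$.

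Unless that coin lands heads, each record is a subword of $\langle Hu\rangle$ for such a $u$. If it lands heads, each record is a subword of $\langle HTu\rangle$, where $T$ is the winner at $s_i$. The extra letter adds at most 1 to a normalized loss and at most 2 to $\rho$. For either kind of loss,
$$r(O,C,\ell)\le\Phi(\pi^*,C,\ell_H)+2\eta\le V(C,\ell)+3\eta .$$

For (c), replace $\pi^*$ with its maximum with the trial that lemma 1 assigns to $M$ at the outset, with $\delta=\varepsilon$. Let the coins of $O$ be independent of $M$. The entire record of $O$ is almost surely finite, has no adjacent repetitions, and passes that trial. Lemma 1 gives the result.

For (d), use $O_{\pi^*}$ from stage 0 and apply (1). ⊣

**Proof of theorem 3:** Work in $W_e$, with all chances conditional on $e$. By Scheffé's lemma, the chance of an event determined by finitely many observations is continuous in the world.

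We first claim that if an open set $U$ meets $F(u)$, then for each trial $\pi$, stage $m\ge n$, and $\eta>0$, there is a world in $C\cap U$ in which $u$ passes $\pi$ from $m$ with chance above $1-\eta$. That is clear for the empty word. For $Tu$, choose $p\in U\cap T\cap F(u)$. Choose $j$ so that $\pi(T,m)\le j$ has chance above $1-\eta/2$ in $p$. The same holds throughout an open set $U'\subseteq U$ containing $p$. Apply the induction hypothesis to $u$, $U'$, $j$, and $\eta/2$. The claim follows, so the point mass on each skeptical word is forcible.

Next, suppose that $u=T_1\cdots T_k$ is not skeptical. Put $F_i=F(T_i\cdots T_k)$ and $F_{k+1}=\mathrm{cl}\,C$, so that $F_1$ is empty. Let $\eta>0$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, there are closed balls about the successive empirical distributions of the data after $e$, with radii tending to 0, that all contain the truth with chance at least $1-\eta$. Let $U_j$ be their intersection through stage $j$, with $U_n=W_e$.

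For $m\ge n$, let $\pi(T,m)$ be the least $j>m$ such that, for every $i$ with $T_i=T$,
$$U_m\cap F_i=\varnothing\quad\text{implies}\quad U_j\cap F_{i+1}=\varnothing .$$
That stage is nondecreasing in $m$. To check finiteness, let $p\in T_i$ be true and suppose that $U_m\cap F_i=\varnothing$. Almost surely, the balls eventually lie within each neighborhood of $p$. If $p\notin F_{i+1}$, they eventually miss $F_{i+1}$. Otherwise $p\in F_i$, so $p$ is outside the closed set $U_m$, and $U_j$ is eventually empty. Thus, $\pi$ is a trial.

If $u$ passes $\pi$ from $n$, then by induction some $U_j$ misses $F_{k+1}$. That has chance at most $\eta$ in each world in $C$. Since $\eta$ is arbitrary, no forcible distribution gives $u$ positive mass. ⊣

**Proof of theorem 4:** By common support, $W_e=W$ for each $e$ under consideration. By theorem 3, paths to $S$ contain only the letter $S$.

A convergent deterministic method first produces $T$ at some $e$. There $H\ne T$. For the cell $S$ and the loss indicating that $T$ occurs in the record, the value is 0 and the method's risk is 1. That proves statement 1.

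For statement 2, put $D=\mathrm{KL}(p\|q)$. We may assume that $D$ and $\mathrm E_p\tau$ are finite. Define
$$h_j=q(\tau=j\mid X|j,\ \tau\ge j),\quad w_j=q(\tau<\infty\mid X|j,\ \tau\ge j),\quad w'_j=q(\tau<\infty\mid X|j,\ \tau>j).$$
The same loss shows that $w_j\le\varepsilon$. The hazard $h_j$ is the same under $p$. Also, $w_j=h_j+(1-h_j)w_j'$ and $w_j'=\mathrm E_q[w_{j+1}\mid X|j]$.

Wald's (1947) inequality states that a possibly randomized stopping time $t$ with finite mean under $p$ satisfies $-\log q(t<\infty)\le D\,\mathrm E_pt$. Put $a_j=\mathrm E_p[1_{\tau\ge j}\log w_j]$. Applying the inequality conditionally gives
$$0\le-a_j\le D\,\mathrm E_p(\tau-j)^+\to0.$$

Let $\kappa=\log\varepsilon+1/\varepsilon-1$. Since $\log w'\le\log w+w'/w-1$, and $\log w+1/w$ decreases on $(0,1]$,
$$(1-h_j)\log w'_j\le\log w_j-h_j(\log w_j+1/w_j-1)\le\log w_j-\kappa h_j .$$
By Jensen's inequality, $\mathrm E_p[\log w_{j+1}\mid X|j]\le\log w'_j+D$. Therefore,
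$$a_{j+1}\le a_j-\kappa\,p(\tau=j)+D\,p(\tau>j).$$
Summing over $j$ and using $a_0\le\log\varepsilon$ gives $D\,\mathrm E_p\tau\ge\kappa-\log\varepsilon=1/\varepsilon-1$. ⊣

**Proof of theorem 5:** *Lower bound.* We show, by induction on the greatest value of $N$, that for each trial the word of a decomposition can be coupled with a world in $W_x$ so as to pass by a fixed stage with chance arbitrarily close to 1. Theorem 1 then gives the bound.

Let $Z_1$ take the values $z_c$ with chances $p_c$, so that $\sum_cp_cz_c\le x$. Given $Z_1=z_c$, the rest is a decomposition of $z_c$. The induction hypothesis provides worlds $P_c\in W_{z_c}$ and a common stage $j\ge1$ that work up to error $\eta$. In the base case there are no $c$.

Let $P'$ be the i.i.d. law with marginal proportional to $x-\sum_cp_cz_c$, scaled to have mass $1-\sum_cp_c$. The stationary law
$$(1-\eta)\Big(\sum_cp_cP_c+P'\Big)+\eta\,x^{\infty}$$
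has marginal $x$ and gives positive chance to exactly the strings over the support of $x$. Hence, the Markov chain $P$ of order $j-1$ with the same law on strings of length $j$ is ergodic and belongs to $W_x$.

Under $P$, except with chance $2\eta$, the word without its last letter passes by stage $j$. Furthermore, $\pi(T_x,j)$ is bounded by a fixed stage except with chance $\eta$. That completes the induction.

*Upper bound.* Let $\eta>0$. Round $\ell\langle u\rangle$ down, by at most $\eta$, to a loss $g$ with finitely many values. Let $\mathscr B$ be its basis (lemma 2), and let $k$ be the total length of the words in $\mathscr B$. Choose $\gamma>0$ with $2k\gamma\le\eta$, and put $K=330|A|/\eta$. For distributions on $A$, define
$$\mathcal N(T)=\{y: e^{-\gamma}z\le y\le e^{\gamma}z\text{ for some }z\in T\},$$
$$\Delta(y,y')^2=\|y-y'\|_2^2+|\mathrm{supp}\,y\ \triangle\ \mathrm{supp}\,y'| .$$
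Let $d_T(y)$ be the $\Delta$-distance from $y$ to the complement of $\mathcal N(T)$, truncated at 1. Let $G_i$ be the empirical distribution at stage $2^i$. Let $\pi(T,m)$ be the least stage $2^j>m$ such that
$$\sum_{i:\ m<2^i\le2^j}d_T(G_i)^2\ge K .$$
If the true marginal is $z\in T$, then $d_T(z)>0$, and $\Delta(G_i,z)\to0$ by the ergodic theorem. So $\pi$ is a trial.

Fix $P\in W_x$. Let $Y_i$ be the empirical distribution on the level $i$ block containing 0 in the random grid of lemma 5. For each outcome $a$, apply that lemma to the number of occurrences of $a$ in a string $s$, and to $|s|\cdot1[a\text{ does not occur in }s]$. Summing yields
$$\mathrm E\sum_i\Delta(G_i,Y_i)^2\le330|A|.$$
So the sum is less than $K$ except with chance $\eta$. When it is, each interval from $m$ to a finite $\pi(T,m)$ includes a stage $2^i>m$ with $Y_i\in\mathcal N(T)$, for otherwise $\Delta(G_i,Y_i)\ge d_T(G_i)$ throughout the interval.

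Choose $J$ so that, except with chance $\eta$, each word in $\mathscr B$ that passes from 0 does so by stage $2^J$. The sequence $x,Y_J,\dots,Y_0$ is a martingale with finitely many values, as the first paragraph of the proof of lemma 5 shows. For each word in $\mathscr B$, read its letters from right to left. For each letter $T$, mark the first term $Y_i$ after that word's previous mark that lies in $\mathcal N(T)$, if there is one. The marks are stopping times, and there are at most $k$ of them.

At a mark with value $y$ and letter $T$, choose $z\in T$ witnessing $y\in\mathcal N(T)$, and insert the steps $y\to z\to y$. Each inserted step is taken with chance $e^{-\gamma}$. Otherwise, the process is absorbed at the zero vector. Since $e^{-\gamma}z\le y$ and $e^{-\gamma}y\le z$, each coordinate is a nonnegative supermartingale. By optional sampling, $x$ followed by the inserted points $z$ that are reached is a decomposition of $x$.

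Absorption has chance at most $2k\gamma\le\eta$. So, except with chance $3\eta$, the word of this decomposition contains every passing word in $\mathscr B$. Thus, $\Phi(\pi,W_x,g)$ exceeds the supremum in the theorem by at most $3\eta$, and $V(W_x,\ell)$ exceeds it by at most $4\eta$. ⊣

Recall that a quasi-order is a *well-quasi-order* if every infinite sequence has terms $x_i\le x_j$ with $i<j$. Finite products of well-quasi-orders are well-quasi-orders. So are the finite sequences over a well-quasi-order, ordered by termwise domination by a subsequence (Higman 1952).

**Lemma 2 (finiteness)** *Let $\Gamma$ be a finite set of nonnegative numbers.*

1. *Each loss $g$ with values in $\Gamma$ has a finite basis: a set $\mathscr B$ of words such that each word $u$ has a subword $b\in\mathscr B$ with $g(b)=g(u)$.*
2. *In each infinite sequence of such losses, $g_i\ge g_j$ for some $i<j$.*

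**Proof:** For statement 1, take the minimal words of the sets $\{g\ge t\}$, for $t\in\Gamma$. There are finitely many, by Higman's theorem.

For statement 2, we use the following known fact (Abdulla et al. 2004). Each subword-closed set of words over a finite alphabet is a finite union of finite concatenations of *atoms*. An atom consists either of one letter and the empty word, or of all words over a subalphabet.

There are finitely many atoms, and each contains the empty word. So Higman's theorem shows that the concatenations are well-quasi-ordered by inclusion. A second application shows that their finite unions are. Hence, for some $i<j$, we have $\{g_i\le t\}\subseteq\{g_j\le t\}$ for all $t\in\Gamma$, which says that $g_i\ge g_j$. ⊣

**Lemma 3 (paths determine the value)** *For normalized $g$, $v(C,g)$ is the supremum of $\mathrm E_\nu g$ over the mixed skeptical paths $\nu$ to $C$ at $e$.*

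**Proof:** If $\nu$ is forcible, then $\Phi(\pi,C,g)\ge\mathrm E_\nu g$ for all $\pi$. The inequality passes to mixtures.

For the converse, rounding down allows us to assume that $g$ has finitely many values. Let $\mathscr B$ be its basis and let $\eta>0$. For each trial $\pi$, let $u_\pi$ be a passing word in $\mathscr B$ that maximizes $g$, with ties broken in a fixed order. Since subwords of passing words pass, $u_\pi$ exists and maximizes $g$ among all passing words. Choose $P_\pi\in C$ under which the law $\nu_\pi$ of $u_\pi$ given $e$ satisfies $\mathrm E_{\nu_\pi}g\ge v(C,g)-\eta$.

The trials form a directed set, and the distributions on $\mathscr B$ form a compact set. So the net $(\nu_\pi)$ has a cluster point $\nu$, and $\mathrm E_\nu g\ge v(C,g)-\eta$.

Given $\pi$ and $\eta'>0$, there is $\pi'\ge\pi$ with $\nu_{\pi'}$ within $\eta'$ of $\nu$ in total variation. Couple $u\sim\nu$ so that $u=u_{\pi'}$ except with chance $\eta'$ under $P_{\pi'}$. Since $u_{\pi'}$ passes $\pi$, distribution $\nu$ is forcible. ⊣

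**Lemma 4 (one trial for all losses)** *For each $\eta>0$ there is a trial $\pi$ such that $\Phi(\pi,C,g)\le v(C,g)+\eta$ for all cells $C$ and all normalized losses $g$.*

**Proof:** By taking maxima of trials, it suffices to treat one cell, which we suppress. By rounding, it suffices to treat the losses with values in a fixed finite set.

Suppose that no trial works. Starting with any $\pi_0$, choose losses $g_i$ and trials $\pi_{i+1}\ge\pi_i$ such that
$$\Phi(\pi_i,g_i)>v(g_i)+\eta,\qquad\Phi(\pi_{i+1},g_i)\le v(g_i)+\eta/2 .$$
Infinitely many of the numbers $v(g_i)$ lie in one interval of length $\eta/2$. By lemma 2, among their indices are $i<j$ with $g_i\ge g_j$. Then
$$\Phi(\pi_j,g_j)\le\Phi(\pi_{i+1},g_i)\le v(g_i)+\eta/2\le v(g_j)+\eta,$$
which is a contradiction. ⊣

The last lemma adapts to subadditive statistics the comparison of ergodic averages with dyadic martingales due to Jones et al. (1998).

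Extend a stationary process to all integer times. Take fair, independent bits $b_0,b_1,\dots$, independent of the process. The *level $i$ blocks* are the consecutive intervals of length $2^i$, one of which starts at $-\sum_{l<i}b_l2^l$. The blocks are nested, and the law of this grid is translation invariant.

**Lemma 5 (samples and martingales)** *Let $L$ be a function of strings with $0\le L(s)\le|s|$ and $L(ss')\le L(s)+L(s')$. Let $G_j$ be the value of $L(s)/|s|$ on the data in $[0,2^j)$, and let $Y_j(t)$ be its value on the level $j$ block containing $t$. Then*
$$\sum_j\mathrm E\,(G_j-Y_j(0))^2\le165 .$$

**Proof:** By stationarity, the content of the level $J$ block containing 0 is independent of the bits. Given that content and $b_{i+1},\dots,b_{J-1}$, the level $i$ block containing 0 is a uniformly chosen half of the level $i+1$ block. So $Y_J(0),\dots,Y_0(0)$ is a submartingale, and is a martingale if $L$ is additive.

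Put $D_i(t)=Y_i(t)-Y_{i+1}(t)$. The numbers $\alpha_i=\|D_i(t)\|_2$ and $\mu_i=\mathrm E\,Y_i(t)=\mathrm E\,G_i$ do not depend on $t$. The submartingale property gives $\mu_i\ge\mu_{i+1}$ and $\alpha_i^2\le\mathrm E\,Y_i(0)^2-\mathrm E\,Y_{i+1}(0)^2$. Hence, $\sum_i\alpha_i^2\le1$.

Fix $j$. For $t\in[0,2^j)$, let $\lambda(t)$ be the greatest level whose block containing $t$ lies in $[0,2^j)$. Those maximal blocks partition the interval, so
$$G_j\le G'_j:=2^{-j}\sum_tY_{\lambda(t)}(t)\le1 .$$
For $i<j$, the event $\lambda(t)\le i$ is possible only for the at most $2^{i+2}$ points within $2^{i+1}$ of an end of the interval. Since $\lambda$ depends only on the grid,
$$\mathrm E\,(G'_j-G_j)^2\le\mathrm E\,(G'_j-G_j)\le\sum_{i<j}2^{i+2-j}(\mu_i-\mu_{i+1}).$$
The sum over $j$ is at most 4.

Let $E_i(t)$ be the event that 0 and $t$ lie in different level $i$ blocks. For $i\ge j$, its chance is at most $2^{j-i}$. It is determined by the position of either point in its own level $i$ block. So it is independent of $D_i(0)$, and is also independent of $D_i(t)$. Almost surely,
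$$Y_{\lambda(t)}(t)-Y_j(0)=\sum_{i<j}1_{\lambda(t)\le i}\,D_i(t)+\sum_{i\ge j}1_{E_i(t)}\,\big(D_i(t)-D_i(0)\big).$$
Averaging over $t$ gives
$$\|G'_j-Y_j(0)\|_2\le\sum_{i<j}2^{i+2-j}\alpha_i+2\sum_{i\ge j}2^{(j-i)/2}\alpha_i .$$
By Young's convolution inequality, the $\ell^2$ norm of this sequence in $j$ is at most $4+2/(1-2^{-1/2})<10.83$. The triangle inequality bounds the required sum by $(2+10.83)^2<165$. ⊣

## Notes

[1] Countability of $A$ is used in theorems 1 and 2 only to condition on $e$ and to combine the trials $\pi_e$. Their statements about the outset hold for jointly measurable methods on any measurable outcome space.

[2] If solvability fails, then every convergent method retracts infinitely often, with positive chance, in some world. Otherwise the method would converge almost surely, and its most probable answer given the data would serve as $B$.

[3] The examples are solvable, both for i.i.d. worlds and for ergodic Markov chains, by a standard argument (compare Dembo and Peres 1994). Each theory is semialgebraic and, hence, a countable union of compact sets. List all those sets, and at stage $n$ produce the theory of the first one within $n^{-1/3}$ of the empirical distribution, or "?" if there is none. Convergence follows from the law of the iterated logarithm.
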